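# Global k-Means Has No Constant Approximation Ratio, Even for Eight Clusters on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract:** Global k-means partitions N points of ℝ^d into M clusters by inserting one center at a time and applying k-means after each insertion. Hansen, Ngai, Cheung and Mladenović (2005) showed that it can miss the optimum even when the new center may be placed anywhere in ℝ^d. The loss in their example is about 3%. We show that the loss is unbounded. The result allows coincident points, and it covers every insertion rule that does at each step at least as well as the best data point. For d ≥ 1 and M ≥ 8, the error can exceed N/43 times the optimum, with N arbitrarily large. For d ≥ 2 and M ≥ 13, no function of N, M and d bounds the ratio. We also study the best single insertion into an optimal (M−1)-partition. In every dimension its worst-case ratio is at least 2.5 for M = 3, at least 2.9 for M ≥ 4, and at most 130.

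**Keywords:** Clustering; k-means; Global k-means; Minimum sum-of-squares; Worst-case analysis.

## 1. Introduction

Clustering methods divide a set of observations into groups of similar ones. When the observations are points of ℝ^d, a grouping is most often judged by its sum of squares. Let X be a family of N points, some of which may coincide. The *error* of a partition P = {C₁, …, C_M} of X is

$$f(P)=\sum_{i=1}^{M}\sum_{x\in C_i}\|x-m_i\|^2 ,$$

where m_i is the centroid of C_i. We write f\*_M for the least error of an M-partition.

The k-means heuristic (MacQueen 1967; Lloyd 1982) alternately sends each point to its nearest center and moves each center to the centroid of its points. Its result depends on the initial centers. The global k-means heuristic of Likas, Vlassis and Verbeek (2003) chooses them incrementally. It keeps the k−1 centroids already found, tries every data point as a k-th center, applies k-means to each trial and retains the best outcome. Its authors found it "experimentally optimal".

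Hansen, Ngai, Cheung and Mladenović (2005) proved that it is not always optimal. For all d ≥ 1 and M ≥ 3, their Theorem 1 gives an instance in which no point of ℝ^d, added to the centroids of an optimal (M−1)-partition, leads k-means to an optimal M-partition. The excess error there is about 3%, which leaves open whether the heuristic is always close to the optimum.

This paper has two aims:

(i) to strengthen that theorem under its own hypotheses, replacing "not optimal" by a loss factor that approaches 2.5 for M = 3 and 2.9 for M ≥ 4, and to show that these hypotheses permit only a constant loss;

(ii) to prove that the complete heuristic has an unbounded loss for every d ≥ 1 and M ≥ 8, whether the best new center is sought in X or in ℝ^d.

Section 2 reviews earlier work. Section 3 defines the heuristic precisely and proves two lemmas. Section 4 treats a single insertion and states the main theorem. Section 5 concludes, and the Appendix proves the main theorem.

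## 2. Known Guarantees for Minimum Sum-of-squares Clustering

The problem is NP-hard for M = 2 (Aloise, Deshpande, Hansen and Popat 2009) and for d = 2 (Mahajan, Nimbhorkar and Varadarajan 2012). For d = 1 it is solved by dynamic programming.

From a poor start, k-means can be arbitrarily far from the optimum, whereas local search by swaps of centers attains a ratio of 9 + ε (Kanungo et al. 2004). The randomized k-means++ seeding has expected ratio O(log M) (Arthur and Vassilvitskii 2007). Ostrovsky, Rabani, Schulman and Swamy (2012) obtain nearly optimal partitions with variants of k-means when f\*_M is much smaller than f\*_{M−1}. Their observation that the optimal centroids are then well separated is used in Proposition 2.

Greedy insertion has been analyzed when the centers already chosen stay fixed. Hsu and Telgarsky (2016) give guarantees that use more than M centers. Bhattacharya, Eube, Röglin and Schmidt (2020) and Grunau, Özüdoğru, Rozhoň and Tětek (2023) bound the ratio of the rule that keeps the best of several sampled candidates. The latter authors also note that the purely greedy rule has no guarantee, since it selects an isolated point lying between two large groups. That example does not affect global k-means, which moves the misplaced center at the next step.

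Faster relatives of global k-means have been proposed by, among others, Bagirov (2008) and Vardakas and Likas (2022). For the heuristic itself, we know of no worst-case lower bounds beyond the examples of Hansen et al. (2005).

## 3. The Global k-Means Heuristic

We describe X by its distinct *locations* and their *weights*. Rational weights become numbers of coincident points after multiplication by a common denominator. This changes neither the behavior of the heuristic nor any ratio of errors.

The *radius* of a point is its distance to the centroid of its cluster. As in Hansen et al. (2005), a point changes cluster only if another center is strictly closer. It then goes to the nearest center of lowest index, so coincident points move together. If a cluster becomes empty, its center is moved to any data point that is not a centroid.

A partition is *stable* if k-means leaves it unchanged. We use the standard fact that, if X has at least k locations, every point of an optimal k-partition is strictly closer to its own centroid than to the others. Optimal partitions are therefore stable, and on a line their clusters are *intervals*, that is, sets of consecutive locations.

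Given a stable partition, a point y ∈ ℝ^d *captures* the set Y of points that are strictly closer to y than to their own centroids. If Y ≠ ∅, the *insertion* of y makes Y a new cluster and applies k-means until the partition is stable. An insertion strictly lowers the error. Two further facts will be used often:

- Y contains no entire cluster, because the centroid minimizes the sum of squared distances.
- Two points can be captured together only if their distance is less than the sum of their radii.

**Definition.** A *global k-means run* is a sequence P₁ = {X}, P₂, …, P_M in which P_k results from inserting some point of ℝ^d into P_{k−1}, and no insertion of a point of X into P_{k−1} gives a smaller error than f(P_k).

This covers the original heuristic, the version that searches all of ℝ^d, and every version in between. It does not cover accelerated variants that may miss the best data point.

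The first lemma rests on the monotonicity of k-means in one dimension, a classical property in scalar quantization.

**Lemma 1** *Let X lie on a line in ℝ^d. Insert y ∈ ℝ^d into a stable partition into intervals, with centroids m₁ < … < m_k.*

*(a) The captured set is the trace on X of an open interval. This interval is either a half-line disjoint from [m₁, m_k], or it lies in a gap (m_i, m_{i+1}), contains the midpoint of the gap and has at most half its length.*

*(b) At every subsequent iteration, the clusters remain intervals and each keeps at least one of its points.*

**Proof.** Let t be the projection of y on the line and ζ the distance of y from the line. By stability, x is captured exactly when

$$g(x):=\min_j (x-m_j)^2-(x-t)^2>\zeta^2 .$$

If t is a centroid, then g ≤ 0 and nothing is captured. If t lies outside [m₁, m_k], then g is monotone and is negative on that segment. If m_i < t < m_{i+1}, then g increases up to the midpoint of the gap, decreases after it, and is positive exactly on ((m_i+t)/2, (t+m_{i+1})/2). This proves (a).

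For (b), describe a partition by the cuts between consecutive clusters. Call an iteration *outward* if no cut moves right while a later cut moves left. A cut cannot move right unless the midpoint of its two centroids has moved right since the previous assignment, and symmetrically.

After the capture, the centroids to the left of Y have not moved right, and those to its right have not moved left. If the centroid of Y is at most t, the left cut of Y cannot move right, because the points of Y exceed (m_i+t)/2. If that centroid is at least t, the right cut of Y cannot move left. So the first iteration is outward. This also holds when Y is an end cluster and has only one cut.

After an outward iteration, an initial group of centroids has not moved right and the remaining ones have not moved left. Hence the next iteration is outward too.

Finally, in an outward iteration every cluster has a side, say the left, on which no cut moves inward. Its leftmost point then cannot pass to a cluster on the left. It cannot pass to one on the right either, since it does not exceed its own centroid. □

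The second lemma is the device of remote points used by Hansen et al. (2005), adapted to complete runs.

**Lemma 2** *Add to an instance X₀ one point at each of D, D², …, D^r on the first axis, with D sufficiently large.*

*(a) If X₀ has at least k locations, the optimal (k+r)-partitions are the optimal k-partitions of X₀ together with r singletons. Insertions into a stable partition containing these singletons act exactly as they do on X₀.*

*(b) In every global k-means run, P_{r+1} consists of X₀ and the r singletons.*

**Proof.** For 0 ≤ j ≤ r, let Q_j isolate D^{j+1}, …, D^r and put all other points in one cluster. Its error is O(D^{2j}). A partition that fails to isolate one of these points has error Ω(D^{2j+2}). So Q_j is the unique optimal partition of its size, and the case j = 0 of this estimate also gives the first assertion of (a).

Inserting D^{j+1} into Q_{j+1} captures only that point and gives Q_j. This proves (b).

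An isolated remote point has radius 0, and the points of X₀ have radius at most the diameter of X₀. Therefore the two kinds of points never mix afterwards. □

## 4. Instances That Are Hard for Global k-Means

We begin with one insertion into an optimal partition.

**Example 1** *Let M = 3 and 5 < t < 6. Place weight 4 at ±1 and weight 1 at ±t.*

The partition into two halves has error (8/5)(t−1)². The other two partitions into two intervals have error 8 + (8/9)t². The first value is the smaller because (t−6)(4t+6) < 0.

The optimal centroids are thus ±(t+4)/5, and they are less than 4 apart. By Lemma 1(a), no y captures both −1 and 1, so every insertion captures a single location. Up to symmetry it yields {−t, −1}, {1}, {t}, which is stable and has error (4/5)(t−1)².

The partition {−t}, {−1, 1}, {t} has error 8. The ratio is therefore at least (t−1)²/10, which tends to 2.5 as t → 6.

**Example 2** *Let M = 4 and u = 0.704. Place weight 5 at ±u, weight 19 at ±(u+1), and a large weight W at ±(u+2).*

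A partition into three intervals is determined by its middle cluster. Up to symmetry, the errors have the following limits as W → ∞.

| Middle cluster | Limit of the error |
|---|---|
| {−u, u} | 10u² + 38 = 42.956… |
| {u, u+1} | 95/24 + 39 = 42.958… |
| {−u, u, u+1} | 10u² + (190/29)(u+1)² + 19 = 42.979… |
| any other | at least 58 |

For large W the first is the unique optimum. Its centroids are 0 and ±c, with u+1 < c < u+2. By Lemma 1(a) and symmetry, the captured set is {u}, {u+1}, {u+2} or {u, u+1}.

In each case the partition obtained is already stable, because c − u − 1 < 1, u < 1 and 19/24 < 2u. The four errors tend to 38, 19 + 10u², 19 + 10u² and 19 + 95/24. The last is the smallest.

Isolating ±(u+2) and pairing the two remaining locations on each side gives error 95/12. The ratio of 19 + 95/24 to 95/12 is 2.9.

With Lemma 2(a), these examples give the following strengthening of Theorem 1 of Hansen et al. (2005).

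**Proposition 1** *Let d ≥ 1. Suppose that M = 3 and ρ < 2.5, or that M ≥ 4 and ρ < 2.9. There is an instance in ℝ^d, with coincident points allowed, whose optimal (M−1)-partition is unique and such that every insertion of a point y ∈ ℝ^d into that partition ends with error greater than ρ f\*_M > 0.*

These factors cannot be made arbitrarily large.

**Proposition 2** *Let M ≥ 2 and let X ⊂ ℝ^d have at least M locations. For every optimal (M−1)-partition, the insertion of some y ∈ X ends with error at most 130 f\*_M.*

**Proof.** Put A = f\*_{M−1}, B = f\*_M and Δ = A − B. If A ≤ 130B, any point of positive radius will do. Assume A > 130B.

Let O₁, …, O_M be an optimal M-partition, with centroids o_j and sizes w_j. Merging O_j and O_l adds ‖o_j − o_l‖²/(1/w_j + 1/w_l) to the error, and this amount is at least Δ. By the Cauchy–Schwarz inequality, for j ≠ l and α, β ≥ 0,

$$(\alpha+\beta)^2\le \frac{w_j\alpha^2+w_l\beta^2}{\Delta}\,\|o_j-o_l\|^2 . \tag{1}$$

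Let s_j be a centroid of the (M−1)-partition nearest to o_j, and put d_j = ‖s_j − o_j‖. For x ∈ O_j, the number d_j is at most ‖x − o_j‖ plus the radius of x in the (M−1)-partition. Minkowski's inequality gives

$$\sum_j w_jd_j^2\le(\sqrt A+\sqrt B)^2 .$$

Two of the s_j coincide, say s₁ = s₂. Then d₁ + d₂ ≥ ‖o₁ − o₂‖ > 0, and (1) gives w₁d₁² + w₂d₂² ≥ Δ. We may assume w₁d₁² ≥ Δ/2.

Let y be a point of O₁ nearest to o₁, so that w₁‖y − o₁‖² ≤ B. Redefine s₁ = y and d₁ = ‖y − o₁‖. Since B/A < 1/130,

$$\sum_j w_jd_j^2\le(\sqrt A+\sqrt B)^2-\Delta/2+B\le\theta^2\Delta,\qquad \theta=0.837 .$$

By (1), d_j + d_l ≤ θ‖o_j − o_l‖ whenever j ≠ l. So s₁, …, s_M are distinct, and they are exactly y and the M−1 old centroids.

After the capture, every point belongs to a nearest one of these centers. If x ∈ O_j belongs to s_l with l ≠ j, then

$$\|x-o_l\|\le\|x-o_j\|+d_j+d_l\le\|x-o_j\|+\theta\bigl(\|x-o_j\|+\|x-o_l\|\bigr).$$

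Hence ‖x − o_l‖ ≤ ((1+θ)/(1−θ))‖x − o_j‖. Measuring the cluster of each s_l from o_l shows that the error is at most ((1+θ)/(1−θ))²B ≤ 130B. Later iterations do not increase it. □

Proposition 2 cannot be iterated, because the next insertion starts from a partition that need not be optimal. The main result shows that its conclusion does fail for complete runs.

**Theorem 1** *Allow coincident points.*

*(i) For all d ≥ 1 and M ≥ 8, there are instances in ℝ^d with arbitrarily large N on which every global k-means run satisfies*

$$f(P_M)>\frac{N}{43}\,f^*_M>0 .$$

*(ii) For all d ≥ 2 and M ≥ 13, there is an N depending only on M with the following property. For every K > 0, there is an instance of N points in ℝ^d on which every global k-means run satisfies f(P_M) > K f\*_M > 0.*

The proof is in the Appendix, and its idea is as follows. The run is led to a partition that is barely stable in two distant places. A center inserted at either place improves only that place. A center inserted at a certain point between them has almost no value of its own, but it starts two chains of reassignments that improve both places. The heuristic prefers this insertion and never recovers the center spent on it. Chains of reassignments were used for another purpose, lower bounds on running time, by Arthur and Vassilvitskii (2006) and Vattani (2011).

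In terms of guarantees, the theorem reads as follows.

**Theorem 1′** *Consider any version of global k-means that does at each step at least as well as the best data point, and allow coincident points. For d ≥ 1 and M ≥ 8, its approximation ratio is bounded by no function of M and d. For d ≥ 2 and M ≥ 13, it is bounded by no function of N, M and d.*

## 5. Conclusions

The best single insertion into an optimal partition loses at most a constant factor. For M ≥ 4 the worst such factor lies between 2.9 and 130. A few successive insertions can lose an unbounded factor. In Example 3 below, the 4-partition is optimal and the 8-partition is worse than the optimum by a factor of order N, although the data lie on a line. Searching all of ℝ^d for the best new center does not prevent this.

We have not determined the exact constant for one insertion, nor the least M for which the ratio of a complete run is unbounded. We also do not know whether linear growth in N is the worst possible on a line.

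## Appendix

**Proof of Theorem 1.** By Lemma 2 it suffices to treat M = 8 in (i) and M = 13 in (ii). Throughout, ε = 1/n for a sufficiently large integer n, and the constants in O(·) are absolute. Points of the first axis are named by their abscissas.

### The skeleton

Both examples contain a *skeleton* on the first axis. It has weight 1 at ±3, ±13 and ±19, and weight 6 at ±q, where 26 ≤ q ≤ 26 + ε. Two skeleton locations in one cluster contribute at least 18 to the error.

Table 1. Errors of skeleton intervals for q = 26, rounded, by leftmost location and number of locations. The other intervals of these sizes are mirror images.

| Leftmost | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| −26 | 42 | 168 | 541.6 | 1069.6 | 1988.9 |
| −19 | 18 | 130.7 | 292 | 644.8 | 1078 |
| −13 | 50 | 130.7 | 356 | | |
| −3 | 18 | | | | |

The table determines the optimal partitions of the skeleton.

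- S₂ consists of the two halves and has error 1083.1. Every other partition into two intervals has error at least 1237.6.
- S₃ is {−q, −19}, {−13, −3, 3}, {13, 19, q} or its mirror image, with error 340.7. The sizes (3, 2, 3) give 354. A partition containing an interval of four or more locations has error at least 356, since the interval of error 292 forces another of error 168.
- S₄ consists of the four *pairs* {−q, −19}, {−13, −3}, {3, 13}, {19, q} and has error 184. An interval of four or more locations, or two triples, cost more than 260. Otherwise there are one triple, two pairs and a singleton, and one of ±q is not alone. The error is then at least 168 + 18 + 18 or 130.6 + 42 + 18.

Inserting 3 into the one-cluster partition gives S₂. Inserting −13 into S₂ captures {−13, −3, 3} and gives S₃. Inserting 3 into S₃ captures {3, 13} and gives S₄; in the mirror case, insert −3. All the distance comparisons involved are strict.

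Now add a bounded number of *light* locations, of weight at most ε, in a bounded region. They change the error of any partition by O(ε). They also move the centroid of any cluster meeting the skeleton by O(ε). So the three insertions above still induce S₂, S₃ and S₄ on the skeleton. Every nonoptimal partition of the skeleton is worse by a fixed amount, so every global k-means run induces S₂, S₃ and S₄ in turn.

Two more facts are shared by the examples.

**Fact A.** *Suppose that a stable partition induces S₄, and that the skeleton locations captured by y form one of the sets {3}, {13}, {19}, {q}, {13, 19}, or a mirror image. Then the insertion ends with error at least 110.*

Indeed, the right half becomes one of

{3}, {13}, {19, q};  {3, 13}, {19}, {q};  {3}, {13, 19}, {q}.

Comparing distances shows that the only further move possible for a skeleton location is that of 19, from the first arrangement to the third. The left pairs stay intact, so the error is at least 42 + 50 + 18.

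Call {−q}, {−19, −13}, {−3, 3}, {13, 19} and {q} the *blocks*.

**Fact B.** *Suppose that no cluster meets two blocks, and that clusters meeting the skeleton contain only skeleton and light locations. Then no cluster meets two blocks after the next capture or reassignment.*

Indeed, each skeleton location has radius at most 3 + O(ε) and can only go to a closer center, while different blocks are at least 7 apart.

### Proof of (i)

**Example 3** *Take the skeleton with q = 26 + ε/2. Add five locations of weight ε on the same line:*

$$a=-9.75,\qquad b=-6.25,\qquad h=1,\qquad c=5.25,\qquad e=6.5-2\varepsilon .$$

*After scaling the weights, N = 18n + 5.*

By Lemma 1, all clusters are intervals and none becomes empty. Since P₄ is stable and induces S₄,

P₄ = {−q, −19}, {−13, a, b, −3}, {h, 3, c, e, 13}, {19, q}.

The optimal 4-partition has the same two properties, so it equals P₄. The outer centroids are ±(25 + 3ε/7), and the inner ones are ±8 + O(ε).

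**The fifth center.** By Lemma 1(a), an insertion not covered by Fact A captures either no skeleton location or both of ±3.

In the first case Y = {h}, and the next iteration enlarges this cluster to {−3, h, 3}. In the second case Y = {−3, h, 3}, because the captured interval has length at most 8 + O(ε), while c + 3 = 8.25 and 3 − b = 9.25. The choice y = h captures this set.

The three inner centroids are now −13 + 10ε, ε/2 and 13 − 14.25ε, up to O(ε²). The next iteration moves b and c to the middle cluster and nothing else. It gives

L = {−q, −19}, {−13, a}, {b, −3, h, 3, c}, {e, 13}, {19, q}.

Up to O(ε²), the inner centroids of L are −13 + 3.25ε, 0 and 13 − 6.5ε. The locations ±19 stay in place because 3/7 < 3.25. The location e stays because it exceeds the midpoint 6.5 − 3.25ε + O(ε²). All other comparisons have a fixed margin. So L is stable, with error 102 + O(ε) < 110, and **P₅ = L**.

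**The sixth center.** By Lemma 1(a) there are three cases.

*Case 1: Y contains none of −q, −19, −13, a.* While the two leftmost clusters are unchanged, the third is an interval beginning at b. It cannot contain 13, since its error would then exceed 130 > f(L). So its centroid lies between b and O(ε).

It follows that a is at least 3.5 from the third centroid and at most 3.25 from its own. Also b is at most 6.25 + O(ε) from the third centroid and 6.75 − O(ε) from the second. Hence the two leftmost clusters never change. The remaining five skeleton locations share four clusters, and the error is at least 42 + 18 = 60.

*Case 2: Y = {−q} or Y = {−19}.* The partition obtained is stable and has error at least 18 + 42 = 60.

*Case 3: Y contains −13 or a.* These two locations lie in different gaps. If −13 ∈ Y, then Y = {−13} or {−19, −13}. If a ∈ Y, then Y = {a} or {a, b}, because the captured interval is shorter than 6.5 and −3 − a = 6.75. The choice y = a belongs to this case.

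In each of these four subcases, a is separated from −13. After at most one more iteration, −19 is with −13, since 6 < 6 + 3ε/7, and b is with a, since 3.5 < 6.25.

Once b has left, the middle centroid is 3.125ε + O(ε²). Its midpoint with the next centroid is 6.5 − 1.6875ε + O(ε²), which exceeds e. So e joins the middle cluster. This leaves a centroid exactly at 13, and 19 joins it. No other location moves. The result is the stable partition

F = {−q}, {−19, −13}, {a, b}, {−3, h, 3, c, e}, {13, 19}, {q}.

Its error is 54 + O(ε) < 60, so **P₆ = F**.

**The last two centers.** Whatever points are inserted from now on, two properties persist: no cluster meets two blocks, and some cluster is contained in {a, b}.

The first persists by Fact B, so every skeleton location has radius at most 3 + O(ε). A cluster contained in {a, b} has its centroid at least 3.25 from the skeleton, and therefore gains no skeleton location. It keeps one of its points and remains an interval, so it stays within {a, b}.

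In P₈ the eight skeleton locations thus occupy at most seven clusters, and f(P₈) ≥ 18. On the other hand, placing a center at each skeleton location shows that

$$0<f^*_8\le\varepsilon\,(3.25^2+3.25^2+2^2+2.25^2+3.5^2)<42.5\,\varepsilon .$$

The ratio exceeds 18n/42.5. For large n this is greater than N/43, even after the M − 8 points of Lemma 2 are added. This proves (i).

### Proof of (ii)

**Example 4** *Let τ = ε⁵ and 0 < δ ≤ τ². Take the skeleton with q = 26 + τ/2, and add the following locations in the plane:*

- *h = (1, 0) and v = (0, 9), each of weight ε;*
- *t₊ = (20, H) and t₋ = (−20, H), each of weight τ;*
- *z₀ = (0, H), z₁ = (0, H+δ) and z₂ = (0, H+8δ), each of weight 1/ε.*

*The height H > 0 is defined by*

$$\Bigl(\frac{7}{7+\tau}\Bigr)^2\Bigl(\bigl(5+\tfrac{3\tau}{7}\bigr)^2+H^2\Bigr)=400+\delta^4=:R^2 .$$

After scaling the weights by n⁵, the number of points is independent of δ. All estimates below are uniform in δ. We have H² = 375 + O(τ), so H ≈ 19.36.

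Put Z = {z₀, z₁, z₂}, with centroid (0, H+3δ). Put G₊ = {19, q, t₊}, and let G₋ be its mirror image. Direct computation gives three facts, which also hold in mirror image.

(α) The location 19 is at distance 6 − 2τ/7 + O(τ²) < 6 from the centroid of G₊. It is at distance 6 + 3τ/7 > 6 from the centroid of {19, q}.

(β) The location t₊ is at distance R from the centroid of G₊, and (1 + τ/7)R from that of {19, q}. Its squared distance to (0, H+u) is 400 + u². Its squared distances to 13, 16, 19 and q are 424, 391, 376 and 411, up to O(τ).

(γ) By the parallelogram law, a point of ℝ^d closer than R to both t₊ and t₋ lies within δ² of z₀.

**The first five centers.** A cluster meeting Z has its centroid within O(ε) of z₀. A skeleton location x in such a cluster costs x² + 375 + O(ε) per unit weight. Call the other clusters *free*. A k-partition has at most k − 1 free clusters.

Consider the limit ε = 0. A free cluster of weight w and centroid g saves w(375 + g²), compared with leaving its locations with Z. A best free cluster consists of the locations closer to g than to z₀, so it is an initial or final interval of the skeleton. For intervals of 1, …, 8 locations, the rounded savings are

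6306, 7000, 7418, 7428.4, 7284.4, 6909.1, 6528, 6750.

Thus one free cluster is best used for one half of the skeleton, and two are best used for the two halves. With three or four free clusters the optima are S₃ and S₄, because leaving any skeleton location with Z costs at least 384 > 340.7.

Up to symmetry, these four optima are produced in turn by inserting −19, 19, −13 and 3. All comparisons for skeleton locations are strict. As before, it follows that P₅ consists of four free clusters inducing S₄ and one cluster containing Z.

Stability puts h with {3, 13} and v with Z. The centroid of the cluster containing Z then has height at most H − 3ε² and abscissa O(ετ). Its squared distance to t₊ is at least 400 + 9ε⁴ − O(ετ). The squared distance from t₊ to the centroid of the cluster containing {19, q} is 400 + O(τ), which is smaller. The same holds for t₋. Hence

P₅ = G₋, {−13, −3}, {h, 3, 13}, G₊, Z ∪ {v}.

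The same reasoning applies to an optimal 5-partition, so P₅ is optimal. No cluster can therefore become empty during the next insertion, as that would give a better partition with at most five clusters.

**The sixth center.** Up to O(ε), the radii in P₅ are as follows.

| Location | ±3, ±13 | ±19 | ±q | h | v | t₊, t₋ | Z |
|---|---|---|---|---|---|---|---|
| Radius | 5 | 6 | 1 | 7 | H − 9 | 20 | 0 |

The radii of 3 and 13 add up to exactly 10, so they cannot be captured together. The same holds for −3 and −13. No skeleton location can be captured together with a point of Z. Apart from the cases of Fact A, the captured part of the skeleton is therefore ∅, {19, q}, its mirror image, or {−3, 3}. This leaves three cases.

*Case 1: the four pairs survive the capture, and h ∉ Y.* The two clusters without skeleton locations contain only points of height at least 9. Their centroids attract neither h nor any skeleton location, and this situation persists. The error remains at least 184.

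*Case 2: the four pairs survive the capture, and h ∈ Y.* The radii give Y = {h} or Y = {h, v}; note that h is more than 27.1 from t₊ and t₋. If Y = {h, v}, its centroid (0.5, 4.5) is more than 5.1 from the skeleton, and the partition is stable with error at least 184. If Y = {h}, the next iteration adds −3, 3 and v to it.

*Case 3: Y contains −3 and 3.* The radii give Y ⊆ {−3, 3, h, v}, and the next iteration adds whichever of h and v is missing. The choice y = h belongs to this case.

When Y = {h}, and in Case 3, the clusters G₊ and G₋ remain intact by (α) and (β). Indeed, the centroid of the cluster containing Z is on the vertical axis, at height either H + 3δ or at most H − 3ε². The result is the stable partition

L′ = G₋, {−13}, {−3, 3, h, v}, {13}, G₊, Z.

Its error is 102 + O(ε) < 110, so **P₆ = L′**.

**The seventh center.** We show that every insertion into L′ either leaves one of G₊, G₋ intact or ends at the stable partition

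F′ = {−q}, {−19, −13, t₋}, {−3, 3, h, v}, {13, 19, t₊}, {q}, {z₀, z₁}, {z₂}.

The error of F′ is 54 + O(ε). If one of G₊, G₋ is intact, the error is at least 60. Indeed, that cluster contributes at least 42. Among the six other skeleton locations, either one shares a cluster with a point of Z, at a cost above 300, or two share one of the at most five remaining clusters.

In L′, the radii of ±3, h, v, ±19 and ±q are 3, 1, 9, 6 and 1, up to O(ε). The radius of ±13 is 0, that of t₊ and t₋ is R, and those of z₀, z₁, z₂ are 3δ, 2δ, 5δ.

Suppose first that Y meets Z. The radii give Y ⊆ Z ∪ {t₊, t₋}. They also show that Y ∩ Z is {z₀}, {z₀, z₁} or {z₂}, since a center that captures z₁ also captures z₀.

*Case 1: Y contains t₊ and t₋.* By (γ), Y = {z₀, z₁, t₊, t₋}. The choice y = z₀ belongs to this case. The centroid of Y lies between z₀ and z₁. At the next iteration t₊ and t₋ stay by (β), and ±19 join ±13 by (α). At the following one, t₊ and t₋ leave simultaneously for the centroids ±16. This gives F′.

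*Case 2: Y contains neither.* If Y = {z₀}, the next iteration adds z₁, t₊ and t₋ to it, and the run continues as in Case 1. Otherwise Z is split into {z₀, z₁} and {z₂}. Since δ/2 > δ², this partition is stable by (β), with G₊ and G₋ intact.

*Case 3: Y contains exactly one of them, say t₊.* The centroid of Y has abscissa at least 9ετ > 8δ. At the next iteration, the points of Y ∩ Z rejoin the rest of Z, the location t₊ remains alone, and 19 joins 13. The location t₋ does not move. Indeed, the centroid of Y is farther than R from it, and the centroid of Z ∖ Y has height at least H + δ/2. The result is stable, with G₋ intact.

Suppose now that Y does not meet Z. By (γ), it does not contain both t₊ and t₋. The radii show that the only locations of different clusters that can then be captured together are v and one of t₊, t₋. Up to symmetry, three cases remain.

*Case 4: Y ⊂ {−3, 3, h, v}.* The two centroids serving these four locations lie in the triangle with vertices −3, 3 and v, whose diameter is √90 < 9.5. Every other centroid is at least 10 from these locations, and no other location is attracted to the triangle. So points are exchanged only between these two clusters. Neither becomes empty, since one center cannot take an entire cluster. Both G₊ and G₋ stay intact.

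*Case 5: Y ⊂ G₊.* If the capture separates 19 from q, the right side ends as {13}, {19, t₊}, {q}. Otherwise it ends as {13, 19}, {q}, {t₊}. The other clusters do not change.

*Case 6: Y = {v, t₊}.* The centroid of Y is within O(ε) of v. At the next iteration 19 joins 13, and t₊ joins Z, whose centroid moves away from t₋. Then t₊ joins {13, 19}, and the partition is stable with G₋ intact.

Consequently **P₇ = F′**.

**The remaining centers.** The partition F′ has three properties:

1. no cluster meets two blocks;
2. no cluster contains both a point of Z and a point outside Z;
3. Z occupies at least two clusters.

We show that they survive any assignment of the points to nearest centers, provided that the centers include the current centroids. This covers captures, k-means iterations and the replacement of empty clusters.

Property 1 survives by Fact B.

For property 2, the cluster containing 19 has its centroid within O(ε) of 16 or 19, hence within 19.8 of t₊. The same holds on the left. The cluster containing 3 has its centroid within O(ε) of 0 or 3, hence within 9.5 of both v and h. Skeleton locations have radius at most 3 + O(ε). A center that receives a point of Z lies within 8δ of that point. It is therefore more than 19.9 from t₊ and t₋, and more than 10.3 from every other location outside Z. So it receives none of them.

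For property 3, no nonempty proper subset of Z has the same centroid as Z. The current contribution of Z to the error is thus smaller than its sum of squared distances to any single center. Since no point moves to a farther center, the points of Z cannot all go to one center.

In P₁₃, the twelve locations outside Z therefore occupy at most eleven clusters. Their weights are at least τ and their mutual distances are at least 2, so f(P₁₃) ≥ 2τ. Isolating these twelve locations and keeping Z together gives

$$0<f^*_{13}\le(9+4+25)\,\delta^2/\varepsilon .$$

The ratio is at least ετ/(19δ²). With n fixed, and hence N fixed, it tends to infinity as δ → 0. This proves (ii). □
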